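# A short proof of the description of the cut separator dominant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V,E)$ be a finite undirected graph with two distinct nonadjacent nodes $a$ and $b$. A cut separator is the edge boundary of a set of nodes that avoids $a$ and $b$ and meets every path between them. Ben-Ameur and Didi Biha showed that the dominant of the cut separator polytope is described by nonnegativity and two families of path inequalities. We give a short direct proof. From any point satisfying these inequalities, one shortest path computation produces a cut separator that is tight wherever the point is tight. The proof uses no auxiliary formulation, flow, duality or averaging. For nonnegative costs, the tightness of the four linear formulations of Ben-Ameur and Didi Biha follows.

**Keywords:** Polyhedral Combinatorics, Cut Separators, Dominants, Shortest Paths

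## 1 Introduction

Let $G=(V,E)$ be a finite undirected graph, not necessarily connected, and let $a,b$ be distinct nonadjacent nodes. Suppose that $V$ is partitioned into sets $A,B,C$ with $a\in A$, $b\in B$ and no edge joining $A$ to $B$. The set $\delta(C)$ of edges with exactly one end in $C$ is then called a *cut separator*. It consists of the edges whose ends lie in different classes.

Write $\chi^F$ for the incidence vector of $F\subseteq E$, and $z(F)$ for $\sum_{e\in F}z_e$. Paths are simple and are viewed as edge sets, and $\mathcal P_{ab}$ is the set of paths from $a$ to $b$. The *dominant* of the cut separator polytope is

$$D_{ab}(G)=\operatorname{conv}\{\chi^F : F\text{ is a cut separator}\}+\mathbb R^E_+ .$$

Let $\overline D_{ab}(G)$ be the polyhedron defined by

$$z(P)\ge 2\qquad \forall P\in\mathcal P_{ab},\tag{1.1}$$

$$z(P\setminus\{e\})\ge 1\qquad \forall P\in\mathcal P_{ab},\ \forall e\in P,\tag{1.2}$$

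$$z_e\ge 0\qquad \forall e\in E.\tag{1.3}$$

Ben-Ameur and Didi Biha [1, Theorem 3.5] proved that $D_{ab}(G)=\overline D_{ab}(G)$ (see also the journal version [2]). The argument of [1] introduces two extended formulations, one with node potentials and one with a semimetric. It transfers solutions among three linear programs and then shows that their common value is attained by a cut separator. Three of its four propositions are proved only in a longer paper. The same authors later described the dominant for $r$ disjoint $(s,t)$-cuts [3], a problem studied by Wagner [7].

Another close work is that of Dean, Griffis, Parekh and Whitley [4] on $k$-hurdle problems, where every path must contain at least $k$ chosen edges. They use randomized rounding of linear programming solutions. Rounding distances at a random threshold is a standard method, and it can be adapted to the present theorem. It is the simplest alternative we know, and we compare it with our proof at the end of Section 2. We have not consulted the full texts of [2, 3, 4], so our comparison is with the argument of [1] and with this adaptation.

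Our proof looks at a single set: the nodes at positive distance at most 1 from $a$. The underlying idea, to take the nodes at distance zero from a terminal and follow the tight paths out of them, is not ours. It is familiar from linear programming proofs of the max-flow min-cut theorem, and from the work of Garg, Vazirani and Yannakakis [5] on node multiway cuts. What we add is that, once lengths are capped at 1, this one set handles all of (1.1)–(1.3).

An inequality is *tight* at a point if it holds there with equality. We use only two textbook facts about a polyhedron contained in $\mathbb R^E_+$ [6, Chapter 8]. Each of its points is a convex combination of its vertices plus a nonnegative vector. Each vertex is the unique solution of the equations given by the defining inequalities tight at that vertex.

Section 2 contains the whole proof. Section 3 deduces the tightness of the linear formulations of [1], and Section 4 concludes.

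## 2 A description of the dominant

**Proposition 2.1** *For every $z\in\overline D_{ab}(G)$ there is a cut separator $F$ such that each inequality (1.1)–(1.3) tight at $z$ is also tight at $\chi^F$.*

**Proof:** Give each edge $e$ the length $\ell_e=\min\{z_e,1\}$. Every $P\in\mathcal P_{ab}$ has length at least 2. This follows from (1.1) if $P$ has no edge of length 1, and from (1.2) if it has such an edge $e$ and no other; with two such edges it is clear. Let $d(v)\in[0,\infty]$ be the distance from $a$ to $v$, and set

$$A=\{v: d(v)=0\},\qquad C=\{v: 0<d(v)\le 1\},\qquad B=\{v: d(v)>1\}.$$

Then $a\in A$ and $b\in B$. No edge is longer than 1, so none joins $A$ to $B$. Hence $F=\delta(C)$ is a cut separator.

If $z_e=0$, the two ends of $e$ are at the same distance from $a$, so $e\notin F$.

If $z(P)=2$, then $\ell(P)=2$, so $P$ is a shortest path. Along it $d$ rises from 0 to 2, gaining the length of each edge. Thus $P$ runs through $A$, $C$, $B$ in this order, and $|F\cap P|=2$.

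If $z(P\setminus\{e\})=1$, then $2\le\ell(P)\le 1+\ell_e\le 2$. So $P$ is again a shortest path with $|F\cap P|=2$, and $\ell_e=1$. Across $e$ the distance rises from some $s\in[0,1]$ to $s+1$, so $e$ joins $A$ to $C$ if $s=0$, and $C$ to $B$ otherwise. Hence $e\in F$ and $|F\cap(P\setminus\{e\})|=1$. ∎

**Theorem 2.2** (Ben-Ameur and Didi Biha) *For every finite undirected graph $G$ and all distinct nonadjacent nodes $a,b$, we have $D_{ab}(G)=\overline D_{ab}(G)$.*

**Proof:** If $\delta(C)$ is a cut separator, every path from $a$ to $b$ enters $C$ and leaves it, and so has at least two edges in $\delta(C)$. Hence (1.1)–(1.3) are valid for $D_{ab}(G)$.

Conversely, a vertex $z$ of $\overline D_{ab}(G)$ is determined by its tight inequalities, so Proposition 2.1 gives $z=\chi^F$ for a cut separator $F$. Every point of $\overline D_{ab}(G)$ is a convex combination of vertices plus a nonnegative vector, and therefore lies in $D_{ab}(G)$. ∎

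For comparison, threshold rounding would start from the same distances and use all the sets $C_t=\{v: t<d(v)\le t+1\}$ with $0\le t<1$. One checks that each gives a cut separator, bounds for each edge $e$ the measure of $\{t: e\in\delta(C_t)\}$ by $z_e$, and averages over $t$. That argument is also short, and the gain over it is smaller than the gain over [1]. Proposition 2.1 dispenses with the family, the measure estimate and the average: the single set $C_0$ suffices, and all that is checked is how a shortest path crosses it.

## 3 Linear formulations

In [1] the tightness of the formulations is the means of proving the theorem. Here it is a consequence. Fix a cost vector $c\in\mathbb R^E_+$. With the numbering of [1], each of the following programs minimizes $\sum_{e\in E}c_ez_e$.

- $(LP_1)$ The constraints are (1.1)–(1.3).
- $(LP_2)$ There are additional variables $y\in[-1,1]^V$ with $y_a=1$ and $y_b=-1$, and $|y_u-y_v|\le z_{uv}\le1$ for each edge $uv$.
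- $(LP_3)$ There is a semimetric $m$ on $V$ with values in $[0,1]$ and $m(a,b)=1$. Each edge $uv$, taken in either order, satisfies
$$z_{uv}=m(u,v),\qquad m(a,u)+m(b,v)\ge1,$$
$$|m(a,u)+m(b,v)-m(a,v)-m(b,u)|\le m(u,v).$$
- $(LP_4)$ The constraints are (1.1) and $0\le z\le1$.

**Proposition 3.1** *For $c\ge0$, the optimal value of each of the four programs is the minimum cost of a cut separator.*

**Proof:** Given a cut separator with classes $A,B,C$, let $m(u,v)$ be 0 when $u$ and $v$ are in the same class and 1 otherwise. This is a solution of $LP_3$ in which $z$ is the incidence vector of the cut separator.

A solution of $LP_3$ gives a solution of $LP_2$ with the same $z$, by setting $y_u=m(b,u)-m(a,u)$. In a solution of $LP_2$, summing along $P\in\mathcal P_{ab}$ gives $z(P)\ge y_a-y_b=2$, so $z$ is feasible for $LP_4$. A solution of $LP_4$ satisfies (1.2) because $z_e\le 1$, so it is feasible for $LP_1$.

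The optimal values of $LP_3$, $LP_2$, $LP_4$, $LP_1$ are therefore nonincreasing in this order, and the first is at most the minimum cost of a cut separator. By Theorem 2.2 the last equals that minimum. ∎

**Proposition 3.2** *Let $c\ge0$ and let $z$ be part of any optimal solution, extreme or not, of one of the four programs. Then the cut separator $F$ built from $z$ in Proposition 2.1 has minimum cost.*

**Proof:** By Proposition 3.1 and its proof, $z$ is optimal for $LP_1$. The optimal solutions of $LP_1$ form a face of $\overline D_{ab}(G)$, obtained by turning some of (1.1)–(1.3) into equations. These inequalities are tight at $z$, hence at $\chi^F$. So $\chi^F$ lies in the same face. ∎

## 4 Conclusion

The description of $D_{ab}(G)$ comes down to one observation. With lengths capped at 1, the nodes at distance in $(0,1]$ from $a$ define a cut separator that preserves every tight inequality. For nonnegative costs, the same set turns any fractional optimum into an optimal cut separator.

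The argument concerns the dominant only. It does not describe the cut separator polytope itself, and it gives no control over the sizes of $A$, $B$ and $C$. The size-constrained variants proposed in [1] would need other ideas.
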